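# Adaptive Incentive Design without Equilibrium: Sharp Regret for Steering Learning Agents in Non-Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who wants strategic agents to adopt a target action profile rarely knows their costs, and has no assurance that they play an equilibrium. We study adaptive incentive design when the agents are only required to have small regret. The game need not be monotone. Each cost is strongly convex in the agent's own action, and its slope at the target is a bounded $\alpha$-Hölder function of the actions of at most $d$ neighbours in a known network. The planner observes actions exactly and charges each agent a linear price that may depend on its neighbours' actions, optionally with a fixed quadratic penalty.

We give a deterministic policy whose cumulative squared deviation from the target is at most a multiple of the agents' own regret, plus an excess. The excess is bounded in time if $\alpha>d/(d+2)$, logarithmic at equality, and polynomial below. For Lipschitz games with $n$ agents it is $O(n\Lambda^{d+2})$, where $\Lambda\ge1$ is the ratio of coupling strength to curvature.

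We then prove matching lower bounds in $\Lambda$ and the horizon, for regular networks, sufficiently wide action sets and large $\Lambda$. They apply to all incentive laws that are convex in the agent's own action, with bounded curvature and bounded slope at the target. They hold even if the agents play an exact coarse correlated equilibrium in every round.

## 1 Introduction

Tolls, electricity tariffs and platform fees are set by an authority that neither chooses the users' actions nor knows their costs. *Adaptive incentive design* asks how such a planner can learn, from repeated play, the payments that bring about a desired action profile. Vasileiou, Zhang and Zhang [1] cast this as a no-regret problem, called RAID. They obtain squared social-cost regret $O(t^{1/2}\log t)$ from noisy data. Their agents have polynomial marginal costs, interact through a diagonally strongly monotone game, and play its unique Nash equilibrium in every round.

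The last two hypotheses are demanding. Network effects and imitation create several equilibria, and agents with private costs have no evident way to find an equilibrium of a game that changes each round. Nor can these hypotheses simply be dropped. Even in a strongly monotone quadratic game, agents without regret can avoid the target forever under any sequence of bounded prices (Example 1). Games with multiple or no equilibria, nondifferentiable costs and networks are left open in [1].

This paper determines the cost of steering when monotonicity, a parametric model and equilibrium play are all given up. In exchange, the planner observes actions exactly, and an agent's price may depend on what the others do.

Some limit on the incentives is needed, since an arbitrarily steep fine enforces any target without learning. We bound their curvature in the agent's own action by a number $K\ge0$. The case $K=0$ is linear pricing.

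### 1.1 Related Works

#### 1.1.1 Adaptive incentives

The view of an incentive as a feedback law goes back to Ho, Luh and Olsder [2]. Adaptive schemes have been developed for parametric costs and given response models [1,3], and for agents whose dynamics track an equilibrium on a fast time scale [4,5]. We impose neither a response model nor convergence of the agents' dynamics.

#### 1.1.2 Insulating tariffs and steering

Prices that offset the effect of the others' actions were used by Dybvig and Spatt [6] and called *insulating* by Weyl [7]. Monderer and Tennenholtz [8] use contingent payments to make a target dominant. These designers know the game, as does the mediator who steers no-regret learners in [9].

The closest work is that of Zhang, Lin, Chen and Sandholm [10]; see also [11]. They learn an unknown finite game from no-regret agents, using private signals and a number of rounds polynomial in the number of action profiles. They then steer the agents while economizing on nonnegative payments, which is a different objective from ours. We borrow their idea of updating payments by gradient steps against the agent. The same idea underlies defensive forecasting [12].

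#### 1.1.3 Online regression and correlated play

Our update is coordinatewise AdaGrad [13] on a multiscale basis, as in chaining methods for online regression [14,15]. The difference from regression is that each agent's covariates are the other agents' errors. This feedback changes the rates.

The lower bound uses coarse correlated equilibria [16], which are known to depart from Nash play in quadratic games [17].

### 1.2 Contributions

First, we give a policy that uses no probing and no signals, with a pathwise guarantee against arbitrary agents (Theorem 1). In Lipschitz games with own-action strong convexity, the planner's regret is at most a multiple of the agents' regret plus a constant. On known networks of bounded degree this constant is linear in $n$. A restarted version steers no-regret agents in every $C^1$ game with compact action sets and own-action strict convexity, given a bound on the marginal costs (Corollary 1).

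Second, we construct unknown games in which any given incentive law of bounded curvature, with high probability, leaves a coarse correlated equilibrium away from the target. Playing it reveals at most one bit per round (Lemma 3). This is the main technical step.

Third, we deduce the minimax regret on regular networks with wide action sets and large $\Lambda$ (Theorem 2 and Corollary 2). It changes from bounded to polynomial at Hölder exponent $d/(d+2)$. For $n$ fully coupled agents with Lipschitz coupling it has order $\Lambda^{n+1}$, so no bound polynomial in both $n$ and $\Lambda$ is possible.

### 1.3 Paper Organization and Notations

Section 2 introduces the games and incentive laws, and Section 3 states the problem. Sections 4 and 5 contain the upper and lower bounds. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\partial_i=\partial/\partial x_i$. The projection onto an interval $I$ is $\Pi_I$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

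## 2 Preliminaries

### 2.1 Games and Incentive Laws

Agent $i\in[n]$, where $n\ge2$, chooses $x_i$ in a closed interval $\mathcal X_i$, which may be unbounded. Let $\mathcal X=\prod_i\mathcal X_i$. We translate coordinates so that the target is $x^\dagger=0\in\mathcal X$. Under an incentive law $\gamma$, agent $i$ has cost
$$c_i(x)=\ell_i(x)+\gamma_i(x),$$
where the nominal cost $\ell_i$ is unknown to the planner. A prescribed transfer at the target can be added as a constant and is omitted.

The planner knows an undirected graph on $[n]$ with maximum degree $d\ge1$. Let $\mathcal N_i$ be the neighbours of $i$, and put $y_i=(x_j)_{j\in\mathcal N_i}$. A planner with no structural information uses the complete graph, for which $d=n-1$.

**Assumption 1.** There are $m>0$ and functions $g_i$ such that
$$\ell_i(x)\ \ge\ \ell_i(0,x_{-i})-g_i(y_i)\,x_i+\tfrac m2x_i^2\qquad\text{for all }x\in\mathcal X,\ i\in[n].\tag{1}$$

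This holds if $\ell_i$ is $m$-strongly convex in $x_i$ and $\partial_i\ell_i(0,x_{-i})=-g_i(y_i)$. Differentiability is not required, and nothing is assumed about existence or uniqueness of equilibria.

**Assumption 2.** For some known $L>0$ and $\alpha\in(0,1]$,
$$|g_i(y)|\le L,\qquad |g_i(y)-g_i(y')|\le L\|y-y'\|_\infty^\alpha .$$

**Definition 1.** The class $\Gamma_{K,P}$ consists of the laws $\gamma$ for which $\gamma_i$ and $\partial_i\gamma_i$ are continuous, $\partial_i\gamma_i$ is nondecreasing and $K$-Lipschitz in $x_i$, and $|\partial_i\gamma_i(0,x_{-i})|\le P$.

A law in $\Gamma_{K,P}$ may depend on all actions, not only on those of neighbours. Throughout,
$$M=m+K,\qquad \Lambda=L/M .$$

### 2.2 Optimality of the Insulating Tariff

The following is the dominant-strategy counterpart of [1, Lemma 1]. It identifies the tariff that an informed planner would use.

**Lemma 1.** *Under Assumption 1, the law $\gamma_i^*(x)=g_i(y_i)x_i$ makes $x_i=0$ strictly dominant. Suppose also that $0\in\operatorname{int}\mathcal X_i$ and that $\ell_i$ is differentiable in $x_i$ at $0$. Then $\gamma_i\ge\gamma_i^*$ for every law that is convex in $x_i$, vanishes at $x_i=0$, and makes $0$ dominant.*

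*Proof.* See Appendix B.1.

## 3 Problem Formulation

### 3.1 Agent Behavior

In round $t$ the planner announces a law $\gamma^t$, chosen from past observations. The agents then choose $x(t)$, and the planner observes it. Let $c_i^t=\ell_i+\gamma_i^t$. The agents' regret against the target is
$$\mathcal B_{i,T}=\sum_{t=1}^T\big[c_i^t(x(t))-c_i^t(0,x_{-i}(t))\big],\qquad \mathcal B_T=\sum_i\mathcal B_{i,T}.$$

The quantity $\mathcal B_{i,T}$ is at most the usual external regret of agent $i$. It is nonpositive if each $x(t)$ is a Nash equilibrium, however selected. It is $O(\log T)$ if the agent runs projected gradient descent on strongly convex costs with bounded slopes [18].

**Definition 2.** A distribution $\mu$ on $\mathcal X$ is a *coarse correlated equilibrium* (CCE) of costs $(c_i)$ if
$$\mathbb E_\mu[c_i(x)-c_i(z,x_{-i})]\le0\qquad\text{for all }i\in[n],\ z\in\mathcal X_i .$$
The agents follow *CCE play* if, in every round, the conditional law of $x(t)$ given the past and $\gamma^t$ is a CCE of $(c_i^t)$.

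CCE play gives $\mathbb E\,\mathcal B_T\le0$.

### 3.2 Adaptive Incentive Design without Equilibrium

The planner's regret is
$$\mathcal R_T=\sum_{t=1}^T\|x(t)\|_2^2 .$$
Suppose that $\mathcal X$ is compact and that the laws lie in $\Gamma_{K,P}$ and vanish at $x_i=0$. Then transfers are $O(|x_i|)$. Hence the squared regret of [1], for any Lipschitz social cost, is $O(\mathcal R_T)$.

**Problem 1.** Choose laws in $\Gamma_{K,P}$ so that $\mathcal R_T$ is small whenever $\mathcal B_T$ is small. Determine the least possible regret when the agents have none.

The answer is expressed through the function
$$\varrho(\tau)=\begin{cases}1,&\alpha>\frac d{d+2},\\[2pt] \log(2+\tau),&\alpha=\frac d{d+2},\\[2pt] (1+\tau)^{1-\frac{2\alpha}{d(1-\alpha)}},&\alpha<\frac d{d+2}.\end{cases}\tag{2}$$

## 4 Adaptive Incentive Design without Equilibrium: Upper Bounds

### 4.1 The Tariff Update

For each agent, fix countably many continuous functions $\phi_q$ of $y_i$ and bounds $\omega_q>0$, with $\sup_y\sum_q\omega_q|\phi_q(y)|<\infty$. The policy raises an agent's price near the observed $y_i$ when the agent overshoots, and lowers it when the agent undershoots.

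> **Algorithm 1** (run separately for each agent $i$).
> Set $\theta_q=S_q=0$ for all $q$. In round $t=1,2,\dots$:
> 1. Put $\pi_i^t=\sum_q\theta_q\phi_q$, and announce $\gamma_i^t(x)=\pi_i^t(y_i)\,x_i+\frac K2x_i^2$.
> 2. Observe $x(t)$, and put $\xi_q(t)=\phi_q(y_i(t))\,x_i(t)$.
> 3. For each $q$, set $S_q\leftarrow S_q+\xi_q(t)^2$ and then, with $0/0=0$,
> $$\theta_q\leftarrow\Pi_{[-\omega_q,\omega_q]}\big(\theta_q+\omega_q\,\xi_q(t)/\sqrt{S_q}\big).$$

Let $\theta_q(t)$ be the coefficient used in round $t$, and put $\mathcal R_{i,T}=\sum_{t\le T}x_i(t)^2$.

**Lemma 2.** *For every sequence of actions and every $|\theta_q^*|\le\omega_q$,*
$$Q_q:=\sum_{t\le T}(\theta_q^*-\theta_q(t))\,\xi_q(t)\ \le\ \omega_q\min\Big\{3\Big(\sum_{t\le T}\xi_q(t)^2\Big)^{1/2},\ 2\sum_{t\le T}|\xi_q(t)|\Big\}.\tag{3}$$
*If Assumption 1 holds and $g_i=\sum_q\theta_q^*\phi_q$, then*
$$\tfrac M2\,\mathcal R_{i,T}\le\mathcal B_{i,T}+\sum_qQ_q.\tag{4}$$

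*Proof.* See Appendix B.2.

This already handles polynomial games on compact sets, given bounds on their coefficients. Take the $\phi_q$ to be monomials and put $\Omega=\sum_q\omega_q\sup|\phi_q|$. Then
$$\sum_qQ_q\le3\Omega\sqrt{\mathcal R_{i,T}}\le\tfrac M4\mathcal R_{i,T}+9\Omega^2/M,$$
so $\mathcal R_{i,T}\le4\mathcal B_{i,T}/M+36\,\Omega^2/M^2$.

### 4.2 Regret Guarantees

Without a parametric model we use tent functions at all dyadic scales. For $k\ge0$ and $v\in2^{-k}\mathbb Z^{\mathcal N_i}$, put
$$\phi_{k,v}(y)=\prod_{j\in\mathcal N_i}\big(1-2^k|y_j-v_j|\big)_+,\qquad \omega_{k,v}=\omega_k=L2^{-\alpha k}.\tag{5}$$
At each scale the tents sum to one. Hence the tariffs are continuous, and the laws lie in $\Gamma_{K,P_0}$ with $P_0=L/(1-2^{-\alpha})$. The policy uses neither $m$ nor the horizon.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\Lambda\ge1$. Under Algorithm 1 with (5), every sequence of actions satisfies, for all $T$,*
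$$\mathcal R_T\ \le\ \frac8M\,\mathcal B_T+C\,n\,\Lambda^{d+2}\,\varrho\big(T/\Lambda^d\big),$$
*where $C$ depends only on $d$ and $\alpha$.*

*Proof.* See Appendix A.1.

If $\alpha>d/(d+2)$, every sequence of Nash equilibria therefore converges to the target, with square-summable errors.

**Remark 1.** Steering is easier than learning $g_i$. Predicting an $\alpha$-Hölder function at freely chosen points of the unit cube can cost an error of order $T^{-\alpha/d}$ in each of $T$ cells. The total squared error is then of order $T^{1-2\alpha/d}$, which is unbounded even for Lipschitz functions when $d\ge3$. In a game, an agent's neighbours can visit new cells only by leaving the target, and they must finance this from their own regret.

Neither a modulus of continuity nor strong convexity is needed for convergence.

**Corollary 1.** *Let $\mathcal X$ be compact. Suppose that each $\ell_i$ is $C^1$ and strictly convex in $x_i$, and that $|\partial_i\ell_i(0,x_{-i})|\le L$. There is a policy with laws in $\Gamma_{0,L}$, depending only on $n$ and $L$, for which $\mathcal R_T=o(T)$ whenever $\limsup_T\mathcal B_{i,T}/T\le0$ for all $i$.*

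*Proof.* See Appendix A.2.

## 5 Adaptive Incentive Design without Equilibrium: Lower Bounds

A planner need not imitate the insulating tariff. It could try to destroy unwanted equilibria with large cross-prices, and against Nash agents this can succeed without any learning (Example 2). We show that it fails against correlated play.

In this section the graph is $d$-regular and the action sets are wide relative to the price cap.

**Assumption 3.** Each $\mathcal X_i$ contains $[-W,W]$, where $W=(P+3L)/M$.

If $\mathcal X=\mathbb R^n$, this allows any finite cap $P$.

### 5.1 Equilibria that Survive an Arbitrary Incentive

Fix a smooth $\psi:\mathbb R\to[-1,1]$, supported in $(0,1)$, with $\int\psi=0$ and $\int|\psi|=\frac12$. A *layer* of mesh $h$ and height $A$ is the family of functions
$$f_i(y_i)=A\sum_{z\in\mathbb Z^{\mathcal N_i}}\sigma_{i,z}\prod_{j\in\mathcal N_i}\psi(x_j/h-z_j),\qquad i\in[n],\tag{6}$$
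where the signs $\sigma_{i,z}$ are independent and uniform on $\{-1,1\}$. Let $b\ge2$ be an integer, and put
$$a=bh,\qquad N=(2b-1)^d,\qquad C_1=224\,n\,4^d .$$

**Lemma 3.** *Let Assumption 3 hold and let $C_1Ma\le A\le L$. Fix $\gamma\in\Gamma_{K,P}$ and continuous functions $\bar f_i$ with $|\bar f_i|\le L$. There are a distribution $\nu$ and a set $\mathcal E$ of sign arrays, both determined by $(\gamma,\bar f)$, with*
$$\mathbb P(\sigma\in\mathcal E)\le n\,19^{2n}e^{-N/8},$$
*such that the following holds. For each $\sigma\notin\mathcal E$ there is a distribution $\mu$, determined by $(\gamma,\bar f,\sigma)$, for which:*

1. *$d\mu/d\nu\le2$ and $\mathbb E_\mu\|x\|_2^2\ge a^2/12$;*
2. *for all continuous $\tilde f_i$ with $|\tilde f_i|\le Ma$, the distribution $\mu$ is a CCE of the costs*
$$c_i(x)=\tfrac M2x_i^2-(\bar f_i+f_i+\tilde f_i)(y_i)\,x_i+\gamma_i(x).$$

*Proof.* See Appendix B.3.

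The agents scatter their actions around a centre, at a cost of order $Ma^2$ each. They recover this cost by correlating their actions with the hidden signs. Only $2n$ moments of the incentive law matter, and the correlation is chosen to leave them unchanged. Since $d\mu/d\nu\le2$, the planner learns at most one bit per round, while it needs order $N$ bits to stop the agents.

### 5.2 Minimax Regret

**Theorem 2.** *Let the graph be $d$-regular and let Assumption 3 hold. There are $c>0$ and $\Lambda_0\ge1$, depending only on $n$ and $\alpha$, with the following property. Suppose $\Lambda\ge\Lambda_0$ and $T\ge\Lambda^d$. For every policy with laws in $\Gamma_{K,P}$, randomized or not, there are a game with $C^\infty$ costs satisfying Assumptions 1 and 2, and CCE play in that game, such that*
$$\mathbb E\,\mathcal R_T\ \ge\ c\,\Lambda^{d+2}\,\varrho\big(T/\Lambda^d\big).$$

*Proof.* See Appendix A.3.

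Taking expectations in Theorem 1 gives the matching upper bound.

**Corollary 2.** *Under the hypotheses of Theorem 2, with $P\ge P_0$, the minimax expected regret against CCE play satisfies*
$$\mathcal R_T^*\asymp\Lambda^{d+2}\,\varrho\big(T/\Lambda^d\big),$$
*with constants depending only on $n$ and $\alpha$. On the complete graph with $\alpha=1$,*
$$\mathcal R_T^*\asymp\Big(\frac{L}{m+K}\Big)^{n+1}.$$

Thus the curvature of the incentive enters the minimax order only through $m+K$. Linear prices plus a fixed quadratic term are optimal up to constants.

**Remark 2.** The term $\mathcal B_T/M$ in Theorem 1 is also necessary. Take $\ell_i=\frac M2x_i^2$, and let the agents draw from the distribution $\nu$ of Lemma 3. By (10) below, each agent has expected regret at most $4Ma^2$ per round. The planner loses at least $na^2/3$ per round, since each marginal density is at most $1/(2a)$.

## 6 Examples

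**Example 1 (prices that ignore the others' actions fail).** Let $n=2$, $\ell_i=\frac12x_i^2-\frac34x_1x_2$ and $\mathcal X=[-4P-1,4P+1]^2$. This is a strongly monotone potential game of the type considered in [1].

Under prices $\gamma_i=p_ix_i$ with $|p_i|\le P$, the Nash equilibrium $\bar x$ lies in $[-4P,4P]^2$. Let the agents play $\bar x\pm(1,1)$ with equal probability. Each expected cost is $c_i(\bar x)-\frac14$, while a fixed deviation $z$ costs $c_i(z,\bar x_{-i})\ge c_i(\bar x)$. So this is a CCE, and $\mathbb E\,\mathcal R_T\ge2T$ for every such pricing policy, even one that knows the game. Algorithm 1 has bounded expected regret against CCE play in the same game.

**Example 2 (controlling Nash equilibria is not enough).** Let $n=2$, $\mathcal X=\mathbb R^2$ and $\ell_i=\frac m2x_i^2-g_i(x_{-i})x_i$, with $|g_i|\le L$. For $\lambda\ge2m$, charge the unit prices
$$\pi_1=\Pi_{[-2L,2L]}(\lambda x_2),\qquad \pi_2=-\Pi_{[-2L,2L]}(\lambda x_1).$$
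At a Nash equilibrium, $mx_i=g_i-\pi_i$. If $x_1\ge2L/\lambda$, then $x_2\ge L/m\ge2L/\lambda$, which forces $x_1\le-L/m$, a contradiction. The other three cases are symmetric.

Hence all Nash equilibria lie within $2L/\lambda$ of the target in each coordinate, although the planner has learned nothing. These laws belong to $\Gamma_{0,2L}$, so the lower bound of Theorem 2 applies to them for every $\lambda$.

**Example 3 (no approximation floor).** The oscillator game in [1] has costs $\ell_i=-a_i\cos x_i+\cos(x_1-x_2)$ on $[-1,1]^2$, with $(a_1,a_2)=(6,5)$. The polynomial model used there leaves a permanent bias. For any target, Assumptions 1 and 2 hold with $m=1$, $L=7$ and $\alpha=d=1$. With exact observations and $K=0$, Theorem 1 gives $\mathcal R_T\le8\mathcal B_T+O(1)$.

## 7 Concluding Remarks

When prices may depend on the others' actions, steering requires neither a monotone game nor equilibrium play. Under Assumptions 1 and 2, its cost is governed by the agents' regret, the degree of the network, and the strength and regularity of the coupling. In Lipschitz games the planner's own contribution is paid only once, but its order $\Lambda^{d+2}$ cannot be improved in the setting of Theorem 2.

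Several questions remain. Unlike [1], we assume exact observations and do not estimate the agents' types. The lower bound uses coarse correlation, and we do not know whether it persists for correlated equilibria. Its sharp form for irregular networks and narrow action sets is also open.

## Appendix A. Proof of Main Theorems

### A.1 Proof of Theorem 1

Here $C$ depends only on $d$ and $\alpha$, and unmarked norms are $\ell_\infty$ norms. Put $h_k=2^{-k}$.

*Step 1: expansion of $g_i$.* Extend $g_i$ to the whole space by composing it with the projection onto its domain. This preserves Assumption 2.

Let $I_kg_i=\sum_vg_i(v)\phi_{k,v}$. These interpolants converge uniformly to $g_i$. For $k\ge1$, the function $I_{k-1}g_i$ is multilinear on each cell of level $k$, so
$$I_kg_i-I_{k-1}g_i=\sum_v\big(g_i(v)-I_{k-1}g_i(v)\big)\phi_{k,v}.$$
The value $I_{k-1}g_i(v)$ is an average of values of $g_i$ within distance $h_k$ of $v$. Each coefficient is therefore at most $\omega_k$ in absolute value. The coefficients of $I_0g_i$ are at most $L=\omega_0$. Hence (4) applies.

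*Step 2: far nodes.* Put
$$r_k=\frac{16\sqrt d}{1-2^{-\alpha}}\,\frac{\omega_k}M,\qquad N_k=(r_k/h_k)^d .$$
Since $\Lambda\ge1$ and $\alpha\le1$, we have $r_k\ge h_k$. Fix $J\ge0$. Call $(k,v)$ *near* if $k\le J$ and $\|v\|\le2r_k$, and *far* otherwise.

If $(k,v)$ is far, $k\le J$ and $\phi_{k,v}(y)>0$, then $\|y\|>r_k$. By the second bound in (3), the far nodes of agent $i$ contribute, in one round, at most
$$2|x_i|\Big(\sum_{k:\,r_k<\|y_i\|}\omega_k+\sum_{k>J}\omega_k\Big)\le\frac M{8\sqrt d}\,|x_i|\,\big(\|y_i\|+r_J\big).$$
We have $\sum_i\|y_i\|^2\le d\|x\|_2^2$ and $|x_i|r_J\le x_i^2+r_J^2/4$. Summing over agents and rounds gives
$$\sum_i\sum_{\rm far}Q_{k,v}\le\frac M4\mathcal R_T+\frac M{32}\,nT\,r_J^2.\tag{7}$$

*Step 3: near nodes.* Define the weights
$$w_{k,v}=\begin{cases}2^{-\alpha k},&\|v\|\le h_k,\\ (\|v\|/r_k)^{1/2},&\|v\|\ge2h_k.\end{cases}$$
For a near node of the second kind, $\phi_{k,v}(y)>0$ implies $\|v\|\le2\|y\|$ and $\|y\|\le3r_k$. Thus, for every $y$,
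$$\sum_{\rm near}w_{k,v}\phi_{k,v}(y)\le\sum_k2^{-\alpha k}+\sum_{k:\,3r_k\ge\|y\|}\Big(\frac{2\|y\|}{r_k}\Big)^{1/2}\le C .$$

At most $Cj^{d-1}$ nodes of level $k$ have norm $jh_k$. So, summing over the near nodes of level $k$,
$$\sum_v\frac1{w_{k,v}}\le3^d2^{\alpha k}+C\sum_{2\le j\le2r_k/h_k}j^{d-1}\Big(\frac{r_k}{jh_k}\Big)^{1/2}\le3^d2^{\alpha k}+CN_k .$$
Moreover, $\sum_k\omega_k^22^{\alpha k}\le C\omega_0^2N_0$.

Now use the first bound in (3), the inequality $\phi_{k,v}^2\le\phi_{k,v}$, and Cauchy–Schwarz with the weights $w_{k,v}$. For each agent,
$$\sum_{\rm near}Q_{k,v}\le C\Big(\mathcal R_{i,T}\sum_{k\le J}\omega_k^2N_k\Big)^{1/2}\le\frac M8\mathcal R_{i,T}+CM\sum_{k\le J}r_k^2N_k.\tag{8}$$

*Step 4: choice of $J$.* Summing (4) over the agents and inserting (7) and (8) yields
$$\mathcal R_T\le\frac8M\mathcal B_T+Cn\Big(\sum_{k\le J}r_k^2N_k+Tr_J^2\Big),\qquad r_k^2N_k\asymp\Lambda^{d+2}\,2^{k(d-\alpha(d+2))}.$$

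If $\alpha>d/(d+2)$, let $J\to\infty$. Otherwise $\alpha<1$, and we take the least $J\ge0$ with $2^{Jd(1-\alpha)}\ge T/\Lambda^d$. Then $T\le N_J$, so $Tr_J^2$ is at most the last term of the sum. Also $2^{Jd(1-\alpha)}\le2^d(1+T/\Lambda^d)$. Evaluating the sum gives the last two cases of (2). ∎

### A.2 Proof of Corollary 1

Use the complete graph, take $K=0$, and put $g_i=-\partial_i\ell_i(0,\cdot)$. Restart Algorithm 1 in epochs $k=1,2,\dots$ of length $T_k=k^{n+1}$. In epoch $k$, use only the tents of mesh $1/k$, each with bound $L$.

Extend $g_i$ by projection as in A.1. Its interpolant has coefficients at most $L$ and uniform error $\varepsilon_k\to0$. Only $O(k^{n-1})$ tents meet the compact domain. By (3) and Cauchy–Schwarz, over any initial part of epoch $k$,
$$\sum_t(g_i-\pi_i^t)(y_i(t))\,x_i(t)\le O\big(\sqrt{k^{n-1}T_k}+\varepsilon_kT_k\big)=o(T_k).$$
Since $T_k=o(\sum_{j<k}T_j)$, the same sum over $t\le T$ is at most $o(T)$.

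Let $\Delta_i(x)=\ell_i(x)-\ell_i(0,x_{-i})+g_i(x_{-i})x_i$. Then
$$\sum_{t\le T}\Delta_i(x(t))=\mathcal B_{i,T}+\sum_{t\le T}(g_i-\pi_i^t)(y_i(t))\,x_i(t)\le o(T).$$
The function $\Delta_i$ is continuous and nonnegative, and it is positive when $x_i\ne0$. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ with $x_i^2\le\varepsilon+C_\varepsilon\Delta_i(x)$ on $\mathcal X$. Hence $\limsup_T\mathcal R_T/T\le n\varepsilon$ for every $\varepsilon>0$. ∎

### A.3 Proof of Theorem 2

Here constants depend only on $n$ and $\alpha$. We use the Poincaré–Miranda theorem [19]: a continuous map from a cube in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each component is nonpositive on the corresponding lower face and nonnegative on the upper face.

The choices made here and in B.3 are from nonempty compact or weak\* compact sets. We fix measurable selections throughout.

*Step 1: the random game.* Let $H=(2C_1+1)^{1/\alpha}$, and let $c_1\in(0,\frac12]$ be a small constant. For $k\ge0$, put
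$$h_k=H^{-k},\quad A_k=c_1Lh_k^\alpha,\quad b_k=\Big\lfloor\frac{A_k}{C_1Mh_k}\Big\rfloor,\quad a_k=b_kh_k,$$
$$N_k=(2b_k-1)^d,\qquad T_k=\lfloor N_k/16\rfloor .$$
If $\Lambda_0$ is large, then $b_k\ge2$ and
$$C_1Ma_k\le A_k\le2C_1Ma_k,\qquad a_k\asymp\Lambda H^{-\alpha k},\qquad T_k\asymp N_k\asymp\Lambda^dH^{kd(1-\alpha)}.$$
The choice of $H$ gives
$$\sum_{k'>k}A_{k'}=\frac{A_k}{2C_1}\le Ma_k.\tag{9}$$

Note that $T_0\le\Lambda^d\le T$. If $\alpha>d/(d+2)$, set $J=0$. Otherwise let $J$ be the largest integer with $\sum_{k\le J}T_k\le T$.

For $k\le J$, let $f^k$ be independent layers (6), with mesh $h_k$, height $A_k$ and signs $\sigma^k$. Define
$$g_i=\sum_{k\le J}f_i^k,\qquad \ell_i(x)=\tfrac M2x_i^2-g_i(y_i)\,x_i .$$
These costs are smooth and satisfy Assumption 1, since $M\ge m$. We have $|g_i|\le\sum_kA_k\le L$ and
$$|g_i(y)-g_i(y')|\le\sum_{k\le J}A_k\min\Big\{2,\ \frac{C\|y-y'\|_\infty}{h_k}\Big\}\le C'c_1L\,\|y-y'\|_\infty^\alpha .$$
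The last step is immediate if $J=0$. If $J>0$, then $\alpha<1$, and it follows by splitting the sum at $h_k\approx\|y-y'\|_\infty$ into two geometric series. Assumption 2 therefore holds when $c_1\le1/C'$.

*Step 2: the agents' play.* Divide time into consecutive phases $k=0,\dots,J$ of lengths $T_k$. In each round of phase $k$, apply Lemma 3 to the announced law, with
$$\bar f=\sum_{k'<k}f^{k'},\qquad f=f^k,\qquad \tilde f=\sum_{k<k'\le J}f^{k'}.$$
By (9), $|\tilde f_i|\le Ma_k$. If $\sigma^k\notin\mathcal E$, the agents draw their actions from $\mu$. If $\sigma^k\in\mathcal E$, we say that a *failure* occurs.

From the first failure onward, and after the last phase, the agents play a pure Nash equilibrium. One exists: Poincaré–Miranda applies to $(\partial_ic_i^t)_i$ on the cube of radius $(P+L)/M$, and each cost is convex in the agent's own action. So this is CCE play for every realization of the signs.

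*Step 3: failure is unlikely.* Fix a phase $k$. Condition on the earlier layers and on a history up to the start of the phase that contains no failure. That history does not depend on $\sigma^k$, because $\mathcal E$ and $\mu$ do not depend on $\tilde f$. So $\sigma^k$ is still uniform.

Let $\mathbb Q$ be the law of the process in which the agents instead draw from the current $\nu$ in each round of this phase. Under $\mathbb Q$, the actions and the announced laws are independent of $\sigma^k$. Hence, in each round,
$$\mathbb Q(\sigma^k\in\mathcal E)\le n\,19^{2n}e^{-N_k/8}.$$

On paths with no failure in the first $s-1$ rounds of the phase, the true law has density at most $2^{s-1}$ with respect to $\mathbb Q$. The probability of a first failure in phase $k$ is therefore at most
$$\sum_{s=1}^{T_k}2^{s-1}\,n\,19^{2n}e^{-N_k/8}\le n\,19^{2n}e^{-N_k/16}.$$
Either $J=0$, or $N_k$ grows geometrically from $N_0\asymp\Lambda^d$. In both cases these probabilities sum to at most $\frac12$ when $\Lambda_0$ is large.

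*Step 4: the regret.* In each round of phase $k$, with probability at least $\frac12$ there has been no failure and the agents draw from $\mu$. Averaging over the signs, Lemma 3 gives
$$\mathbb E\,\mathcal R_T\ge\frac1{24}\sum_{k\le J}T_ka_k^2\ge c\,\Lambda^{d+2}\sum_{k\le J}H^{k(d-\alpha(d+2))}.$$

For $\alpha>d/(d+2)$ this is the claim. Otherwise, maximality of $J$ gives $H^{Jd(1-\alpha)}\ge cT/\Lambda^d$. At $\alpha=d/(d+2)$, the sum equals $J+1\ge c\log(2+T/\Lambda^d)$. Below this value, its last term is at least $c\,\varrho(T/\Lambda^d)$.

Finally, some realization of the signs attains at least the average. ∎

## Appendix B. Proof of Auxiliary Results

### B.1 Proof of Lemma 1

Strict dominance follows from (1). At an interior point of differentiability, (1) forces $\partial_i\ell_i(0,x_{-i})=-g_i(y_i)$. For $0<s\le1$, convexity and dominance give
$$s\,\gamma_i(x)\ge\gamma_i(sx_i,x_{-i})\ge\ell_i(0,x_{-i})-\ell_i(sx_i,x_{-i})=s\,g_i(y_i)\,x_i+o(s).$$
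Divide by $s$ and let $s\to0$. ∎

### B.2 Proof of Lemma 2

Drop the index $q$, and let $S_t=\sum_{s\le t}\xi(s)^2$. Rounds with $S_t=0$ contribute nothing. For the other rounds put $\eta_t=\omega/\sqrt{S_t}$. Since projection is nonexpansive,
$$(\theta^*-\theta(t))\,\xi(t)\le\frac{(\theta(t)-\theta^*)^2-(\theta(t+1)-\theta^*)^2}{2\eta_t}+\frac{\eta_t}2\,\xi(t)^2 .$$
The steps $\eta_t$ are nonincreasing and $|\theta(t)-\theta^*|\le2\omega$. So the first terms sum to at most $2\omega\sqrt{S_T}$. The second terms sum to at most $\omega\sqrt{S_T}$, because $\xi(t)^2/\sqrt{S_t}\le2(\sqrt{S_t}-\sqrt{S_{t-1}})$.

This proves the first bound in (3). The second follows from $|\theta^*-\theta(t)|\le2\omega$.

By (1),
$$c_i^t(x)-c_i^t(0,x_{-i})\ge(\pi_i^t-g_i)(y_i)\,x_i+\tfrac M2x_i^2 .$$
Summing along the play gives (4). ∎

### B.3 Proof of Lemma 3

*Step 1: reference distributions.* Call the intervals $[kh,(k+1)h)$, $k\in\mathbb Z$, *cells*. For $u=(k+\lambda)h$ with $k\in\mathbb Z$ and $\lambda\in[0,1)$, let
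$$\nu_u=(1-\lambda)\,\mathrm{Unif}\big[(k-b)h,(k+b)h\big]+\lambda\,\mathrm{Unif}\big[(k+1-b)h,(k+1+b)h\big].$$
This distribution has mean $u$, is supported within $2a$ of $u$, and is continuous in $u$ in total variation. Its density is constant on cells and at most $1/(2a)$.

The $2b-1$ cells common to the two intervals each have mass $1/(2b)$. Call them *full*. Let $\chi_u$ equal $-1$ on the lowest $b-1$ full cells, $+1$ on the highest $b-1$, and $0$ elsewhere. Then
$$\int\chi_u\,d\nu_u=0,\qquad \int\chi_u(s)\,s\,d\nu_u(s)=\frac{(b-1)h}2\ge\frac a4 .$$

*Step 2: the centre.* Let
$$F_j(x)=\tfrac M2x_j^2-\bar f_j(y_j)\,x_j+\gamma_j(x).$$
For $\bar x$ in the cube of radius $W_0=(P+L)/M$, put
$$\nu=\bigotimes_i\nu_{\bar x_i},\qquad D_j(x_{-j})=\partial_jF_j(\bar x_j,x_{-j}).$$
Since $a\le L/M$, Assumption 3 shows that $\nu$ is supported in $\mathcal X$.

The map $\bar x\mapsto(\mathbb E_\nu D_j)_j$ is continuous. Because $\partial_j\gamma_j$ is nondecreasing in $x_j$, we have $D_j\ge MW_0-L-P=0$ when $\bar x_j=W_0$. Likewise $D_j\le0$ when $\bar x_j=-W_0$.

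By Poincaré–Miranda, we can fix $\bar x$ with $\mathbb E_\nu D_j=0$ for all $j$. This choice depends only on $(\gamma,\bar f)$. Since $x_j$ and $D_j$ are independent under $\nu$, also $\mathbb E_\nu[D_jx_j]=0$.

The function $F_j$ has curvature between $M$ and $M+K\le2M$ in $x_j$. Expanding at $\bar x_j$ gives, for $x$ in the support of $\nu$ and any $z\in\mathcal X_j$,
$$F_j(x)-F_j(z,x_{-j})\le D_j\,(x_j-z)+4Ma^2-\tfrac M2(z-\bar x_j)^2.\tag{10}$$

*Step 3: a random layer is far from any small subspace.* Write $\chi_i=\chi_{\bar x_i}(x_i)$. Let $U_i$ be the set of $y_i$ whose coordinates all lie in full cells. It is a union of $N$ cubes of equal mass. Let $\|\cdot\|_1$ be the $L^1$ norm on $U_i$ under $\nu$.

Let $V_i$ be the span of the restrictions to $U_i$ of the $2n$ functions
$$\mathbb E_\nu[\chi_iD_j\mid y_i],\qquad \mathbb E_\nu[\chi_iD_jx_j\mid y_i],\qquad j\in[n].$$
This space does not depend on $\sigma$. For every $\sigma$,
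$$\|f_i\|_1=\delta:=A\,2^{-d}\Big(\frac{2b-1}{2b}\Big)^d\ge4^{-d}A .$$
Two versions of $f_i$ whose signs differ on $r$ cubes of $U_i$ are at distance $2\delta r/N$.

Suppose that $\operatorname{dist}_1(f_i,V_i)\le\delta/8$. Then a nearest point of $V_i$ has norm at most $9\delta/8$. By the usual volume bound, that ball of $V_i$ is covered by at most $19^{2n}$ balls of radius $\delta/8$. Any two versions of $f_i$ assigned to the same small ball are within $\delta/2$ of each other, so they differ on at most $N/4$ cubes.

By Hoeffding's inequality, a uniform sign array differs from a given one in at most $N/4$ of $N$ places with probability at most $e^{-N/8}$. Hence the set
$$\mathcal E=\big\{\sigma:\ \operatorname{dist}_1(f_i,V_i)\le\delta/8\ \text{ for some }i\big\}$$
has probability at most $n\,19^{2n}e^{-N/8}$.

*Step 4: the correlated distribution.* Let $\sigma\notin\mathcal E$. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there are functions $s_i(y_i)$, vanishing outside $U_i$, with
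$$|s_i|\le1,\qquad \mathbb E_\nu[s_iv]=0\ \ \text{for all }v\in V_i,\qquad \mathbb E_\nu[s_if_i]\ge\delta/8 .$$
Define
$$d\mu=\Big(1+\frac1n\sum_{i=1}^n\chi_i\,s_i(y_i)\Big)\,d\nu .$$
The density lies in $[0,2]$. It integrates to one, because $\chi_i$ has mean zero and is independent of $y_i$.

Each marginal of $\mu$ has Lebesgue density at most $1/a$, and so has second moment at least $a^2/12$. This proves the first assertion.

*Step 5: the equilibrium inequalities.* Fix $j$ and $z\in\mathcal X_j$. Orthogonality to the spaces $V_i$ gives
$$\mathbb E_\mu[D_j\,(x_j-z)]=\mathbb E_\nu[D_j\,(x_j-z)]=0.\tag{11}$$

Next consider $\mathbb E_\mu[f_j\,(x_j-z)]$. The contribution of the constant term in the density is zero, since $f_j$ has mean zero under $\nu$ and is independent of $x_j$.

For a term $i\ne j$, integrate first in $x_i$. The factors $s_i(y_i)$ and $x_j-z$ do not involve $x_i$, and $\int\chi_if_j\,d\nu_{\bar x_i}=0$ in both possible cases:

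- If $i\notin\mathcal N_j$, then $f_j$ does not involve $x_i$, and $\chi_i$ has mean zero.
- If $i\in\mathcal N_j$, then $\chi_i$ and the density are constant on each cell, while $f_j$ integrates to zero in $x_i$ over each cell.

Only the term $i=j$ remains. By independence,
$$\mathbb E_\mu[f_j\,(x_j-z)]=\frac1n\,\mathbb E_\nu[\chi_jx_j]\;\mathbb E_\nu[s_jf_j]\ge\frac{aA}{32\,n\,4^d}\ge7Ma^2.\tag{12}$$

Finally, $|\tilde f_j\,(x_j-z)|\le Ma\,(2a+|z-\bar x_j|)$ on the support of $\mu$. Combining this with (10), (11) and (12),
$$\mathbb E_\mu[c_j(x)-c_j(z,x_{-j})]\le4Ma^2-7Ma^2+2Ma^2+Ma|z-\bar x_j|-\tfrac M2(z-\bar x_j)^2\le-\tfrac12Ma^2 .$$
Thus $\mu$ is a CCE. ∎
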